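# Spike Correlations in Typical Networks with Prescribed Motif Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Trousdale, Josić and Shea-Brown (2013) proposed a formula for the mean spike correlation of a recurrent network in terms of its connection probability $p$ and its second order motif frequencies. They tested it on two random graph models. We ask how many networks obey it. Working within linear response theory, we fix the exact numbers of connections and of diverging, converging and chain motifs, and weight all $N$-cell networks with these counts equally.

For one or two populations with $p\le 1/2$, suppose that the motif frequencies are nonnegative and form nondegenerate matrices of magnitude $q$, where $(\log N)/N\ll q\ll p/\log^2(1/p)$. We prove that the formula is asymptotically exact for all but a fraction $N^{-N}$ of the networks. This holds at every coupling for which the motif terms are bounded and the denominator stays away from zero.

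For one population with $\sqrt{(\log N)/N}\ll p\ll1$ and nondegenerate frequencies of order $p^2$, we also solve the case of a deficit of chains. A different explicit law holds there, and converging motifs can affect it. Finally, we show that the formula can fail when $p\ll N^{-1/2}$, and that excluding cells of high degree changes the law.

## 1. Introduction

Recordings from a few cells at a time reveal how often small patterns of connections, or *motifs*, occur in a neural circuit (Song et al., 2005). Such measurements leave almost all of the wiring unknown. What do they imply about collective activity?

Hu et al. (2013) gave a simple answer. Let $p$ be the connection probability, and let $q_{\rm div}$, $q_{\rm con}$ and $q_{\rm ch}$ be the frequencies of diverging, converging and chain motifs in excess of chance. If each connection has effective strength $a$, their *resumming formula* for the normalized mean covariance is

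$$
N\langle\tilde C\rangle\approx\frac{1+(Na)^2q_{\rm div}}{\big[1-Na\,p-(Na)^2q_{\rm ch}\big]^2}. \tag{1}
$$

A matrix version, with 20 motif frequencies, applies to excitatory–inhibitory networks.

Eq. (1) is obtained by dropping infinitely many terms from an exact expansion. Hu et al. found it accurate on two families of random graphs. One of these, the SONET model of Zhao et al. (2011), served as a substitute for the most random network with given motif frequencies. They also recorded a counterexample, due to C. Hoffman. It was therefore unclear whether Eq. (1) reflects the motif counts themselves or the way the test networks were generated.

We address this question by considering *all* networks with given counts. There are three findings.

1. **The resumming formula is a law of large numbers.** Suppose that the motif frequencies are nonnegative and nondegenerate, with magnitude $(\log N)/N\ll q\ll p/\log^2(1/p)$. Away from its poles, and while its motif terms stay bounded, the formula then has vanishing relative error for almost every network. This covers dense and sparse networks, with one or two populations (Theorem 5.1).

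2. **A deficit of chains leads to a second law.** For a single population with $\sqrt{(\log N)/N}\ll p\ll1$ and nondegenerate frequencies of order $p^2$, we find the limiting mean correlation and spectral radius for either sign of $q_{\rm ch}$ (Theorem 4.1). When $q_{\rm ch}/p^2$ has a negative limit, Eq. (1) is no longer exact.

3. **The law relies on highly connected cells.** In the same sparse regime, forbidding them gives a third formula. For $p\ll N^{-1/2}$ the prediction can fail by an unbounded factor, or the network is unstable (Sec. 6).

Sec. 2 defines our measures of correlation, and Sec. 3 introduces the ensemble and the counting tools. We treat one population in Sec. 4 and several in Sec. 5. Sec. 6 examines the limits of the theory. Related work is reviewed in the Discussion, and the longer proofs are in the appendices.

## 2. Linear response and measures of correlation

A network has $N\ge2$ cells, divided into populations $V_1,\dots,V_b$ of sizes $N_1,\dots,N_b$. Its adjacency matrix $W\in\{0,1\}^{N\times N}$ has $W_{ij}=1$ when cell $j$ projects to cell $i$. As in Hu et al. (2013), self-connections are allowed and all cells have the same uncoupled power spectrum.

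The interaction matrix is $K_{ij}=a_{kl}W_{ij}$ for $i\in V_k$, $j\in V_l$. The coupling $a_{kl}\in\mathbb C$ combines the synaptic weight with the cellular response at the frequency of interest. The cross-spectral matrix, in units of the uncoupled spectrum, is

$$
\tilde C=(I-K)^{-1}(I-K^*)^{-1}. \tag{2}
$$

Eq. (2) is exact for stable Hawkes networks with equal rates, and is the linear response approximation for integrate-and-fire networks (Pernice et al., 2011; Trousdale et al., 2012). All our results concern Eq. (2).

Angle brackets denote the average of the entries of a vector or matrix. We study the mean covariance $\langle\tilde C\rangle$ and the mean correlation coefficient

$$
\rho^{\rm avg}=\frac1{N(N-1)}\sum_{i\ne j}\frac{\tilde C_{ij}}{(\tilde C_{ii}\tilde C_{jj})^{1/2}}.
$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\Psi$ for the spectral radius. Positive constants $c,C$ may change from line to line.

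## 3. Networks with prescribed motif frequencies

### 3.1 Motif profiles

For a real $N\times N$ matrix $X$, the *degree vector* $\mathbf d_i\in\mathbb R^{2b}$ lists the in-degrees $\sum_{j\in V_l}X_{ij}$ and the out-degrees $\sum_{j\in V_l}X_{ji}$, for $l=1,\dots,b$. For an adjacency matrix, the entries of

$$
\mathbf m_k=\sum_{i\in V_k}\mathbf d_i\mathbf d_i^\top
$$

count the converging, diverging and chain motifs whose central cell lies in $V_k$.

A *motif profile* specifies the integer number $N_kN_lp_{kl}$ of connections from $V_l$ to $V_k$, together with symmetric integer matrices $\mathbf m_k$. We impose the necessary parity condition that the diagonal of $\mathbf m_k$ equal $\sum_{i\in V_k}\mathbf d_i$ modulo 2. This sum is fixed by the connection counts.

Let $\mathcal G$ be the set of networks with exactly this profile. Along a sequence of profiles, *almost every* means all but a fraction of $\mathcal G$ that tends to zero.

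The motif frequencies in excess of chance are the entries of

$$
Q_k=N^{-2}\operatorname{cov}_{i\in V_k}(\mathbf d_i).
$$

We write $Q_k(X)$ for the same quantity computed from a matrix $X$. With one population,

$$
Q=\begin{pmatrix}q_{\rm con}&q_{\rm ch}\\ q_{\rm ch}&q_{\rm div}\end{pmatrix}.
$$

With two populations, the 20 distinct entries of $Q_1$ and $Q_2$ are the frequencies of Hu et al. (2013), up to positive factors depending on the population sizes.

Fix a constant $M\ge1$. A profile has *scale* $(p,q)$ if

$$
N_k\ge N/M,\qquad p/M\le p_{kl}\le p\le\tfrac12,\qquad (q/M)I\preceq Q_k\preceq qI. \tag{3}
$$

The last condition is what we mean by nondegenerate. Throughout, $d=Np$ and $\ell=\log(1/p)$.

### 3.2 Counting networks by entropy

For a matrix $X$ with entries in $[0,1]$, define its *cost* by

$$
\mathcal J(X)=\sum_{k,l}\ \sum_{i\in V_k,\,j\in V_l}J_{p_{kl}}(X_{ij}),
\qquad
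J_p(z)=z\log\frac zp+(1-z)\log\frac{1-z}{1-p}.
$$

Given $W\in\mathcal G$, let $Z=Z(W)$ be the unique matrix of least cost with the same degree vectors as $W$. In each block, $Z$ is the maximum entropy matrix of Barvinok (2010). His counting theorem gives the following reduction (Appendix A).

**Lemma 3.1.** *Let $\mathcal G'\subseteq\mathcal G$ be nonempty and defined by conditions on the degree vectors. All but a fraction $N^{-N}$ of the networks in $\mathcal G'$ satisfy*

$$
\mathcal J(Z)\le\min_{W'\in\mathcal G'}\mathcal J(Z(W'))+CN\log N,
\qquad
\|W-Z\|\le C\sqrt{N\log N},
$$

*where $C$ depends only on $b$.*

To bound the minimum, we need a cheap matrix with exactly the right counts. The next lemma, proved in Appendix B, lets us start from one with slightly too few motifs.

**Lemma 3.2.** *Fix $\delta>0$ and a profile of scale $(p,q)$ with $Nq\ge\log N$. Suppose that a matrix $Y$ has the following properties.*

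1. *Its entries lie in $[\delta p,1-\delta p]$, and its block averages are $p_{kl}$.*
2. *The eigenvalues of each $Q_k-Q_k(Y)$ lie in $[\delta pq,\,pq/\delta]$.*
3. *Each $V_k$ contains a set $R_k$ of at least $\delta N$ cells with equal degree vectors, and $Y_{ij}\le p/\delta$ on every $R_k\times R_l$.*

*If $q/p$ and $1/N$ are sufficiently small, then some $W\in\mathcal G$ has*
$$
\mathcal J(Z(W))\le\mathcal J(Y)+CN^2q.
$$
*The constants depend only on $b,M,\delta$.*

## 4. Typical networks with a single population

### 4.1 Results: two laws for the mean correlation

Consider a sequence of profiles with $b=1$ and

$$
p\to0,\qquad \frac{Np^2}{\log N}\to\infty,\qquad
\frac{(q_{\rm div},q_{\rm con},q_{\rm ch})}{p^2}\to(\alpha_{\rm div},\alpha_{\rm con},\alpha_{\rm ch})\in\mathbb R^3. \tag{4}
$$

Thus each motif occurs $1+\alpha$ times as often as chance predicts. We assume

$$
\alpha_{\rm div},\alpha_{\rm con}>0,\qquad
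\alpha_{\rm ch}^2<\alpha_{\rm div}\alpha_{\rm con},\qquad
\alpha_{\rm ch}>-1. \tag{5}
$$

The non-strict versions hold in every network, so (5) excludes only boundary cases. We take $K=gW/d$ with $g\in\mathbb C$ fixed. In this scaling, the motifs change $N\langle\tilde C\rangle$ at leading order.

**Theorem 4.1.** *Assume (4) and (5), and define $\lambda$ and $F$ as follows.*

*(a) If $q_{\rm ch}\ge0$ along the sequence, let*

$$
\lambda=\frac{1+\sqrt{1+4\alpha_{\rm ch}}}2,
\qquad
F(g)=\frac{1+|g|^2\alpha_{\rm div}}{|1-g-g^2\alpha_{\rm ch}|^2}. \tag{6}
$$

*(b) If $\alpha_{\rm ch}=-\beta<0$, let $v=\min\{\alpha_{\rm div},\max\{\beta,\beta^2/\alpha_{\rm con}\}\}$ and*

$$
\lambda=1-\beta,
\qquad
F(g)=\frac{|1+g\beta|^2\big(1+|g|^2(\alpha_{\rm div}-v)\big)+|g|^2v}{|1-g+g\beta|^2}. \tag{7}
$$

*In either case, $\mathcal G$ is nonempty for large $N$. For almost every network in $\mathcal G$, and every $g$ at which the denominator of $F$ is nonzero,*

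$$
\Psi(W)/d\to\lambda,\qquad N\langle\tilde C\rangle\to F(g),\qquad N\rho^{\rm avg}\to F(g)-1 .
$$

For real $g$, Eq. (6) is Eq. (1). For excitatory networks, the theorem covers every coupling $0<g<1/\lambda$ below the limiting threshold of instability. The proof is in Appendix E.

Eq. (7) is a different function. It has a pole at $g=1/(1-\beta)$, where Eq. (6) with $\alpha_{\rm ch}=-\beta$ is finite. Moreover, when $\alpha_{\rm con}<\beta$ we have $v=\beta^2/\alpha_{\rm con}$. For excitatory coupling, $F$ then increases strictly with $\alpha_{\rm con}$. Converging motifs do not enter Eq. (1), but they constrain the larger motifs that a typical network contains.

### 4.2 Why the sign of the chain frequency matters

The following picture guides the proofs. A relative degree variance $\alpha$ can be produced by giving a fraction $\alpha/L^2$ of the cells $L$ times the mean degree. For large $L$ this costs about $N^2p\,\alpha(\log L)/L$. Most networks therefore use the largest possible $L$: they contain a few *hubs* with degree of order $N$.

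Two hubs can share at most one connection in each direction. Connections among hubs are then too few to contribute to the terms dropped from Eq. (1).

Hubs have degrees above the mean, so they cannot make in- and out-degrees negatively correlated. A deficit of chains must instead be carried by ordinary cells. These split into two classes, one with more inputs and one with more outputs. In Eq. (7), $v$ is the out-degree variance carried by the two classes, and hubs carry the remainder.

## 5. Typical networks of excitatory and inhibitory neurons

### 5.1 Results: an error bound for the resumming formula

Let $U$ be the $N\times b$ matrix whose columns are the population indicators, normalized to unit length. Put $\Theta=I-UU^\top$. The entries of $U^\top\tilde CU$ are the block averages of $\tilde C$, multiplied by $\sqrt{N_kN_l}$. The prediction of Hu et al. (2013) for this matrix is

$$
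\hat C=S^{-1}(I+BB^*)(S^*)^{-1},\qquad S=I-U^\top KU-BB', \tag{8}
$$

where $B=U^\top K\Theta$ and $B'=\Theta KU$. The entries of $B$ and $B'$ are scaled, centered degrees. Hence $\hat C$ depends only on the profile and the couplings.

A matrix is *completely positive* if it is a sum of matrices $ff^\top$ with $f$ entrywise nonnegative. In dimension at most four, every positive semidefinite matrix with nonnegative entries is completely positive (Maxfield and Minc, 1962). For $b\le2$, the hypothesis below thus says simply that no motif is rarer than chance.

**Theorem 5.1.** *There are constants $c,C>0$, depending only on $b$ and $M$, with the following property. Consider a profile of scale $(p,q)$ in which every $Q_k$ is completely positive, and suppose that*

$$
\varepsilon:=\sqrt{\frac qp}\,\log\frac1p+\sqrt{\frac{\log N}{Nq}}\le c .
$$

*Then $\mathcal G$ is nonempty, and all but a fraction $N^{-N}$ of its networks satisfy*

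$$
\|\Theta W\Theta\|\le C\varepsilon N\sqrt q. \tag{9}
$$

*For each such network, and all couplings with $\max|a_{kl}|\,N\sqrt q\le M$ and $\|S^{-1}\|\le M$, the matrix $I-K$ is invertible and*

$$
(1-C\varepsilon)\,\hat C\ \preceq\ U^\top\tilde CU\ \preceq\ (1+C\varepsilon)\,\hat C. \tag{10}
$$

*Without complete positivity, (9) and (10) hold in the same sense for every nonempty $\mathcal G$, provided the first term of $\varepsilon$ is replaced by $\sqrt q/p$.*

The error in (10) is relative, and the mean feedback $a_{kl}Np$ need not be bounded. The bound therefore remains informative when strong inhibition makes population fluctuations small.

The largest possible motif frequency is of order $p$, so $q/p$ is a natural small parameter. For the cortical data tabulated by Hu et al. (2013), the three values of $q/(p(1-p))$ are $0.033$, $0.044$ and $0.022$, all positive.

### 5.2 From structure to correlations

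Estimate (9) is proved in Appendices C and D. We show here how it gives (10).

Let $K_\perp=\Theta K\Theta$. Its blocks are those of $\Theta W\Theta$ multiplied by the couplings, so $\|K_\perp\|=O(\varepsilon)$. By (3), $\|B\|$ and $\|B'\|$ are $O(1)$. With $G=(I-K_\perp)^{-1}=I+O(\varepsilon)$, direct multiplication gives

$$
(U^\top+BG)(I-K)=S_1U^\top,\qquad S_1=I-U^\top KU-BGB'.
$$

Since $S_1=S+O(\varepsilon)$, we have $S_1^{-1}=S^{-1}(I+O(\varepsilon))$.

If $(I-K)w=0$, the identity gives $U^\top w=0$. Then $(I-K_\perp)w=0$, so $w=0$. Thus $I-K$ is invertible. Because $BGU=0$,

$$
U^\top\tilde CU=S_1^{-1}(I+BGG^*B^*)(S_1^*)^{-1}
=S^{-1}\big(I+BB^*+O(\varepsilon)\big)(S^*)^{-1}.
$$

As $I+BB^*\succeq I$, Eq. (10) follows.

## 6. Restricted degrees and very sparse networks

We return to one population, with $K=gW/d$. The first result excludes hubs by keeping degrees well below the square root of the number of connections.

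**Proposition 6.1.** *Assume (4). Let $\mathcal G_L\subseteq\mathcal G$ consist of the networks with all in- and out-degrees at most $Ld$. Suppose that $pL^2\to0$ and $\mathcal G_L\ne\emptyset$. Then the three limits of Theorem 4.1 hold for almost every network in $\mathcal G_L$, with*

$$
\lambda=1+\alpha_{\rm ch},\qquad
F(g)=\frac{|1-g\alpha_{\rm ch}|^2+|g|^2\alpha_{\rm div}}{|1-g-g\alpha_{\rm ch}|^2}. \tag{11}
$$

The same three statistics as in Eq. (1) suffice, but the formula differs. The second result shows that the density condition in Theorem 4.1 is sharp up to a factor $\sqrt{\log N}$ in $p$.

**Proposition 6.2.** *Fix $\delta>0$ and values satisfying (5) with $\alpha_{\rm ch}>0$. Let $p_0=p_0(N)$ satisfy $N^\delta\le Np_0=o(\sqrt N)$. There are profiles with $\mathcal G\neq\emptyset$, with $p/p_0\to1$, and with these limiting relative frequencies, that have the following property. For every $g>0$ and $A>0$, almost every network has $\Psi(K)\ge1$ or $N\langle\tilde C\rangle\ge A$.*

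Both propositions are proved in Appendix F.

## 7. Discussion

### Summary: what motif counts predict

In the regimes we studied, exact second order counts determine the mean covariance of almost every network to leading order. For motifs in excess of chance, under the hypotheses of Theorem 5.1, its value is given by the resumming formula. In the sparse single population regime, a deficit of chains leads to Eq. (7), and a restriction on degrees leads to Eq. (11).

### Relationship to other studies

Eqs. (1) and (8) are due to Hu et al. (2013), as is the idea that their accuracy is governed by $\Theta W\Theta$. Hu et al. (2014) developed the higher order terms as motif cumulants. Hu et al. (2018) proved that chain cumulants beyond first order vanish for networks with uniform degrees, and asymptotically for Erdős–Rényi graphs. In those cases $q_{\rm ch}$ vanishes too. Theorem 5.1 controls the discarded terms when the second order terms are of leading size.

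It is known that hubs are an economical way to create excess subgraphs. Bhattacharya et al. (2017) solved the corresponding variational problem for upper tails, and Park (2024) treated directed graphs. Annibale and Courtney (2015) studied condensation in the two-star model.

The closest structural result is that of Cook and Dembo (2022). They describe, in operator norm, sparse undirected graphs conditioned on upper tail events. Our conditioning fixes every count, including the number of connections. It therefore includes prescribed degree covariances and, in Theorem 4.1(b), a deficit of one motif together with an excess of others.

Constrained dense graphs were studied by Kenyon et al. (2017) and Aristoff and Zhu (2015). Our counting rests on Barvinok (2010), whose Sec. 3.2 also contains the entropy inequality behind Eq. (14) below. The rank one structure underlying Eq. (11) is that of Chung and Lu (2002), and its leading eigenvalue is the familiar approximation discussed by Restrepo et al. (2007).

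### Limitations

We take Eq. (2) as given and do not account for changes in firing rate caused by connectivity. Our constants are not explicit, so the theorems give no numerical guarantee for a particular circuit.

We do not treat dense networks with $q$ of order one, the boundary of (5), or several populations with motif deficits of order $p^2$. Finally, the uniform distribution on $\mathcal G$ is a null model. For a sparse circuit known to lack hubs, Eq. (11) is the relevant prediction.

## Appendix A. Proof of Lemma 3.1

Let $h$ be the binary entropy, $H(X)=\sum_{ij} h(X_{ij})$ and $\sigma(t)=e^t/(1+e^t)$. On matrices with block averages $p_{kl}$, the sum $\mathcal J+H$ is constant.

Let $\Sigma$ be the set of networks with the same degree vectors as $W$. We apply Theorems 1.1 and 1.5 and Lemma 1.3 of Barvinok (2010) to each block, in the following form.

- **(B1)** Each block of $Z$ is a limit of matrices of the form $\sigma(s_i+t_j)$.
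- **(B2)** A matrix $X$ of independent Bernoulli entries with mean $Z$ equals any given member of $\Sigma$ with probability at least $e^{-H(Z)}$.
- **(B3)** $e^{H(Z)-CN\log N}\le|\Sigma|\le e^{H(Z)}$.

These statements remain valid when the degrees force some entries to be 0 or 1.

For (B1), maximize $H$ subject to the margins of $(1-t)Z+t/2$. The maximizer is interior, so Lagrange multipliers give it the stated form. Its limit points as $t\to0$ have the margins of $Z$ and entropy at least $H(Z)$, so they equal $Z$.

For (B2), let $W'\in\Sigma$. The derivative of $H$ at $Z$ in the direction $W'-Z$ is nonpositive. This forces $W'=Z$ wherever $Z\in\{0,1\}$, and is then equivalent to the stated inequality.

The upper bound in (B3) follows from (B2). For the lower bound, successively delete full and empty rows and columns in each block, and apply Barvinok's Theorem 1.1. The infimum in that theorem is at least the exponential of the block's entropy, because $\log(1+e^t)\ge tz+h(z)$.

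There are at most $(N+1)^{2bN}$ lists of degree vectors. Hence (B3) gives the first assertion of the lemma, outside a fraction $N^{-N}/2$.

For unit vectors $u,w$, Hoeffding's inequality gives $\Pr(u^\top(X-Z)w\ge t)\le e^{-2t^2}$. Taking $1/4$-nets of size $9^N$,

$$
\Pr(\|X-Z\|\ge2t)\le81^Ne^{-2t^2}.
$$

By (B2) and (B3), the corresponding fraction of $\Sigma$ is at most $e^{CN\log N}81^Ne^{-2t^2}$. Choose $t$ to be a large multiple of $\sqrt{N\log N}$. ∎

## Appendix B. Proof of Lemma 3.2

Put $n=Nq/p$. Both $n$ and $d$ are large, while $n/N$ is small.

**Rounding.** In each block, round the row sums of $Y$ up or down to integers while preserving their total. Do the same for the column sums. Call the resulting degree vectors $\mathbf d_i'$. After shrinking $R_k$ by a factor of at most $4^b$, they are constant on $R_k$.

Rounding changes $\sum\mathbf d_i\mathbf d_i^\top$ by $O(N^2p)$, which is small compared with $N^3pq=nd^2$. Therefore

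$$
\Delta=\mathbf m_k-\sum_{i\in V_k}\mathbf d_i'\mathbf d_i'^\top
$$

has all its eigenvalues positive and of order $nd^2$. It is an integer matrix, and its diagonal is even by the parity condition.

**Restoring the counts.** Fix a small constant $\kappa$. We construct $O(n)$ integer vectors $f$, with entries of modulus at most $\kappa d$, such that

$$
\sum f=0,\qquad \sum ff^\top=\Delta .
$$

Let $t$ be half the least eigenvalue of $\Delta$. By the spectral theorem,
$$
\Delta-tI=2n_0\sum_{r=1}^{2b}u_ru_r^\top,
$$
where the integer $n_0=O(n)$ is chosen so that $\|u_r\|\le\kappa d/2$. Round each $u_r$ to an integer vector, and use it $n_0$ times with each sign. The remainder is $tI+O(nd)$.

Its off-diagonal entry $(r,s)$ is a sum of $O(1+n/d)$ products $\xi\eta$ of integers of modulus at most $\kappa d$. For each product, use the three vectors

$$
\xi e_r+\eta e_s,\qquad -\xi e_r,\qquad -\eta e_s .
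$$

This removes all off-diagonal entries. It reduces the diagonal entries by even numbers of size $O(d^2+nd)$, which is small compared with $t$.

The remaining diagonal entries are positive, even and $O(nd^2)$. Half of each is a sum of $O(n)$ squares $\xi^2\le(\kappa d)^2$: use $\lfloor\kappa d\rfloor^2$ repeatedly, and finish with Lagrange's four square theorem. The pairs $\pm\xi e_r$ complete the construction.

Assign these vectors to distinct cells of $R_k$, and put $f_i=0$ for all other cells. Since $\mathbf d_i'$ is constant on $R_k$, the vectors $\mathbf d_i'+f_i$ have exactly the prescribed profile.

**Realizing the degrees.** In an $m\times m'$ rectangle, suppose that the row sums are to change by $u_i$ and the column sums by $u_j'$, with $\sum u_i=\sum u'_j=0$. Adding $u_i/m'+u_j'/m$ to entry $(i,j)$ achieves this. Apply this rule on $V_k\times V_l$ for the rounding, and on $R_k\times R_l$ for the vectors $f_i$.

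Each entry changes by $O(1/N+\kappa p)<\delta p/2$. Along the way, $|J'_{p_{kl}}|$ is $O(\log N)$ on all entries and $O(1)$ on $R_k\times R_l$. The two corrections therefore cost $O(N\log N)$ and $O(nd)$. Both are $O(N^2q)$.

We now have a matrix with entries in $[0,1]$, integer degrees, the required profile and the required cost. By the integrality theorem for network flows, some adjacency matrix has the same degrees. ∎

## Appendix C. Maximum entropy matrices of low cost are nearly additive

Let $\phi(x)=x\log x-x+1$. For $p\le1/2$ we use the elementary bounds

$$
\frac{(x-1)^2}{2\max(x,1)}\le\phi(x)\le(x-1)^2,
\qquad
0\le J_p(z)-p\,\phi(z/p)\le2(z-p)^2. \tag{12}
$$

A matrix is *additive* if it is the sum of a function of the row and a function of the column.

**Lemma C.1.** *Let $Z$ be an $m\times n$ matrix, with $m,n\ge20$, that is a limit of matrices $\sigma(s_i+t_j)$. Suppose that its row means $r_i$ satisfy*

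$$
\langle(r-p)^2\rangle\le q,\qquad \langle J_p(r)\rangle\le\iota,
$$

*and that its column means satisfy the same bounds. Here $p\le1/2$ and $0<q\le\iota\le c_0p$, for a small absolute constant $c_0$. Then some additive matrix $A$ satisfies*

$$
\frac1{mn}\|Z-A\|_F^2\le C\min\{q^2/p^2,\ \iota^2/p\}.
$$

*Proof.* By continuity we may assume $Z_{ij}=\sigma(s_i+t_j)$, with $s_i$ and $t_j$ in increasing order. Put $\chi(u)=\min(u^2/p,u)$. By (12), $\langle\chi(|r-p|)\rangle\le4\iota$, and hence $\langle|r-p|\rangle\le C\sqrt{p\iota}$. The column means $r_j'$ obey the same bounds.

Any two rows are ordered entrywise, so

$$
\frac1n\sum_j|Z_{ij}-Z_{i'j}|=|r_i-r_{i'}|. \tag{13}
$$

Averaging over $i$ and $i'$ gives

$$
\langle|Z-p|\rangle\le2\langle|r-p|\rangle+\langle|r'-p|\rangle<p/32.
$$

Call a row *central* if $m/4\le i\le3m/4$, and similarly for columns. All central entries lie in $[p/2,3p/2]$. Otherwise, by monotonicity, at least $1/16$ of all entries would lie outside that interval. It follows that the central $s_i$ differ from one another by $O(1)$, as do the central $t_j$.

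Choose a central row $i_0$ and a central column $j_0$ whose means are closest to $p$. Put $u_i=|r_i-r_{i_0}|$ and $u_j'=|r_j'-r_{j_0}'|$. Then

$$
\langle u^2\rangle\le Cq,\qquad\langle\chi(u)\rangle\le C\iota,
$$

and likewise for $u'$.

Write $z=Z_{i_0j_0}$, $\xi_i=Z_{ij_0}$ and $\eta_j=Z_{i_0j}$. Since $\sigma'(s+t)\ge e^{-|t|}\sigma'(s)$, every central column has $|Z_{ij}-Z_{i_0j}|\ge c|\xi_i-z|$. Eq. (13) thus gives $|\xi_i-z|\le Cu_i$. Similarly $|\eta_j-z|\le Cu_j'$.

The logistic form of $Z$ gives the identity

$$
E_{ij}:=Z_{ij}-\xi_i-\eta_j+z
=\frac{(\xi_i-z)(\eta_j-z)(1-\xi_i-\eta_j)}{(1-z)\xi_i\eta_j+z(1-\xi_i)(1-\eta_j)}.
$$

Now $1-\xi-\eta=(1-\xi)(1-\eta)-\xi\eta$, and $\min(z,1-z)\ge p/2$. Hence

$$
|E_{ij}|\le\min\{2,\ Cu_iu_j'/p\}.
$$

This gives $\langle E_{ij}^2\rangle\le Cq^2/p^2$ at once. For the other bound, the pairs with $u_i\le p$ or $u_j'\le p$ contribute at most $C\iota q/p$. On the remaining pairs, $E_{ij}^2\le C\chi(u_i)\chi(u_j')/p$, which contributes at most $C\iota^2/p$. Take $A=Z-E$. ∎

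## Appendix D. Proof of Theorem 5.1

By complete positivity and Carathéodory's theorem, $Q_k=\sum_sf_sf_s^\top$ with at most $b(2b+1)$ nonnegative vectors. Each satisfies $\|f_s\|^2\le q$.

Let $L$ be a large constant and $n_h=\lceil LNq\rceil$. Choose disjoint groups of $n_h$ hubs in $V_k$, one group for each $s$. Set

$$
\xi_i=\sqrt{(1-p)N_k/n_h}\;f_s
$$

on group $s$, and $\xi_i=0$ on all other cells. Then $\|\xi_i\|\le L^{-1/2}$, and the mean $\bar\xi_k$ over $V_k$ is $O(q)$. With $\zeta_i=\xi_i-\bar\xi_k$, define

$$
Y_{ij}=p_{kl}+\frac N{N_l}\zeta_i^{{\rm in},l}+\frac N{N_k}\zeta_j^{{\rm out},k},
\qquad i\in V_k,\ j\in V_l.
$$

For large $L$ and small $c$, the entries of $Y$ lie in $[p/(2M),3/4]$. Its block averages are $p_{kl}$, and

$$
Q_k-Q_k(Y)=pQ_k+\bar\xi_k\bar\xi_k^\top .
$$

Lemma 3.2 applies, with $R_k$ the cells of $V_k$ that are not hubs. In particular, $\mathcal G\ne\emptyset$.

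The $O(N^2q)$ entries in hub rows or columns cost $O(\ell)$ each. Every other entry is $p_{kl}+O(q)$ and costs $O(q^2/p)$. Lemmas 3.1 and 3.2 therefore give

$$
\mathcal J(Z)\le CN^2q\ell
$$

for all but a fraction $N^{-N}$ of $\mathcal G$.

By Jensen's inequality and (3), each block of $Z$ satisfies Lemma C.1 with parameters $p_{kl}$, $M^2q$ and $\iota=Cq\ell$. Here $\iota/p=O(\varepsilon^2)$ is small. The map $X\mapsto\Theta X\Theta$ annihilates matrices that are additive in each block. Consequently

$$
\|\Theta W\Theta\|\le\|\Theta Z\Theta\|_F+\|W-Z\|
\le \frac{CNq\ell}{\sqrt p}+C\sqrt{N\log N},
$$

which is (9).

Without complete positivity, (12) still allows $\iota=Cq/p$ for every network in $\mathcal G$. If $\sqrt q/p$ is small, Lemma C.1 gives $\|\Theta Z\Theta\|_F\le CNq/p$. This yields (9) with the modified $\varepsilon$. In both cases, Sec. 5.2 gives (10). ∎

## Appendix E. Proof of Theorem 4.1

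Let $x_i$ and $y_i$ be the in- and out-degree of cell $i$, divided by $d$. Both have mean 1 and lie in $[0,1/p]$. It suffices to prove the limits along an arbitrary sequence of networks satisfying Lemma 3.1. We may pass to subsequences.

### E.1 Networks close to a matrix of fixed rank

**Lemma E.1.** *Suppose that $W/d=P_1P_2^\top+E$ with $\|E\|\to0$. Let $P_1,P_2$ have a fixed number of columns and bounded norms, and let $P_2^\top P_1\to\Gamma$. Then $\Psi(W)/d\to\Psi(\Gamma)$. If $I-g\Gamma$ is invertible, then $(I-K)^{-1}$ exists and is bounded for large $N$, and $N\rho^{\rm avg}=N\langle\tilde C\rangle-1+o(1)$.*

*Proof.* On any fixed disc, for large $N$, the zeros of $\det(I-zW/d)$ are those of $\det(I-zP_2^\top(I-zE)^{-1}P_1)$. This function converges uniformly to $\det(I-z\Gamma)$. Hurwitz's theorem gives the first claim.

The Woodbury identity gives

$$
(I-K)^{-1}=I+gP_1(I-g\Gamma)^{-1}P_2^\top+o(1).
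$$

Thus $\tilde C-I$ is within $o(1)$ of a matrix of bounded rank and norm, and $\sum_i|\tilde C_{ii}-1|^2=o(N)$. Also $\tilde C_{ii}\ge\|I-K\|^{-2}$. The vector $s_i=\tilde C_{ii}^{-1/2}$ therefore satisfies $\|s-\mathbf 1\|=o(\sqrt N)$. Finally, $(N-1)\rho^{\rm avg}=s^\top\tilde Cs/N-1$. ∎

### E.2 Part (a)

Theorem 5.1 applies with $q$ of order $p^2$ and $\varepsilon\to0$. It gives $N\langle\tilde C\rangle\to F(g)$ and, in operator norm,

$$
W/d=\frac1N\big[x\mathbf 1^\top+\mathbf 1(y-\mathbf 1)^\top\big]+o(1).
$$

Apply Lemma E.1 with $\Gamma=\begin{pmatrix}1&1\\ \alpha_{\rm ch}&0\end{pmatrix}$. ∎

### E.3 Two entropy inequalities

Let $\pi_{ij}=px_iy_j$ and $D=\sum_{ij}\pi_{ij}\phi(Z_{ij}/\pi_{ij})$. If $\pi_{ij}=0$, then $Z_{ij}=0$ and we omit the term. Every term of $D$ is nonnegative. Since $Z$ and $\pi$ have the same row and column sums, (12) gives

$$
\mathcal J(Z)\ge\sum_{ij}p\,\phi(Z_{ij}/p)=N^2p\,\langle\phi(x)+\phi(y)\rangle+D. \tag{14}
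$$

For small $\kappa$, we also have

$$
\pi\,\phi(z/\pi)\ge c\log(1/\kappa)\,(z-\pi)^2
\qquad(0<\pi\le\kappa,\ 0\le z\le1). \tag{15}
$$

Indeed, for $z\le\sqrt\kappa$ the left side is at least $(z-\pi)^2/(2\sqrt\kappa)$. For larger $z$, it is at least $z(\tfrac12\log(1/\kappa)-1)$.

### E.4 The two classes of ordinary cells

**Lemma E.2.** *Let $v_1,v_2>0$ and $\beta=\sqrt{v_1v_2}<1$. There is a probability law $\nu$ on two points of $(0,\infty)^2$, with means $1$, variances $v_1,v_2$ and covariance $-\beta$. There is also a function*

$$
\Phi(x,y)=\phi(x)+\phi(y)+\gamma xy+\mu_1x^2+\mu_2y^2+(\text{affine function})
$$

*that is nonnegative on $[0,\infty)^2$ and vanishes exactly at those two points. Here $\gamma>0$ and $\mu_1,\mu_2\ge0$. Moreover, $\mu_1=0$ unless $v_1<v_2$, and $\mu_2=0$ unless $v_2<v_1$.*

*If $(v_1,v_2)$ converges within this range, then $(\nu,\Phi)$ converges along a subsequence to a pair with the same properties.*

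*Proof.* By symmetry, assume $v_1\le v_2$. For $\sqrt{v_1}<\tau<1/\sqrt{v_2}$, put

$$
x_+=1+\sqrt{v_1}\,\tau,\quad x_-=1-\sqrt{v_1}/\tau,\quad
y_-=1-\sqrt{v_2}\,\tau,\quad y_+=1+\sqrt{v_2}/\tau .
$$

Give mass $1/(1+\tau^2)$ to $(x_+,y_-)$ and the rest to $(x_-,y_+)$. This law has the required moments.

Let $\Delta_x=x_+-x_-$ and $\Delta_y=y_+-y_-$, so that $\Delta_x\le\Delta_y$. Let $s=\log(x_+/x_-)$, $t=\log(y_+/y_-)$ and $\psi(s)=\frac s2\coth\frac s2-1$. Choose $\tau$ so that

$$
\Delta_x\psi(s)=\Delta_y\psi(t). \tag{16}
$$

This is possible because only the left side diverges at the lower endpoint for $\tau$, and only the right side at the upper endpoint. The same fact keeps $\tau$ away from the endpoints when $(v_1,v_2)$ converges. Since the construction below is continuous in $(v_1,v_2,\tau)$, this proves the last assertion.

Both $\psi(s)$ and $\psi(s)/s$ are increasing. Hence (16) implies $s\ge t$ and $s\Delta_x\le t\Delta_y$, with equality if $v_1=v_2$. Set

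$$
\gamma=\frac t{\Delta_x},\qquad \mu_1=\frac{t\Delta_y-s\Delta_x}{2\Delta_x^2},\qquad\mu_2=0.
$$

The gradient of $\Phi$ is then the same at the two points. Choose the affine term to make it zero.

The trapezoid rule for the derivative is exact on quadratic functions, whereas

$$
\phi(x_+)-\phi(x_-)-\tfrac12\big(\phi'(x_+)+\phi'(x_-)\big)\Delta_x=\Delta_x\psi(s).
$$

So (16) says that $\Phi$ has the same value at the two points. Choose the constant term to make this value zero.

For fixed $x$, the unique minimum of $\Phi$ is at $y=Ae^{-\gamma x}$, for a constant $A>0$. The minimum value $f(x)$ satisfies $f(x_\pm)=f'(x_\pm)=0$ and

$$
f''(x)=1/x+2\mu_1-A\gamma^2e^{-\gamma x}.
$$

This has the sign of the strictly convex function $\log(1/x+2\mu_1)+\gamma x-\log(A\gamma^2)$, so it has at most two zeros.

By Rolle's theorem, $f'$ has a third zero between $x_-$ and $x_+$, and no others. Both zeros of $f''$ then lie in $(x_-,x_+)$, so $f''(x_\pm)>0$. Since $f$ is monotone between and beyond its critical points, it is positive except at $x_\pm$. ∎

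### E.5 Part (b)

Until we take limits, $\alpha_{\rm div}$, $\alpha_{\rm con}$ and $\beta$ denote their values at size $N$. Put

$$
v_2=v,\qquad v_1=\beta^2/v,\qquad \eta_1=\alpha_{\rm con}-v_1,\qquad\eta_2=\alpha_{\rm div}-v_2.
$$

By (5) and the definition of $v$, we have $\eta_1,\eta_2\ge0$. Also $\eta_1=0$ if $v_1<v_2$, and $\eta_2=0$ if $v_2<v_1$.

Take $\nu$ and $\Phi$ from Lemma E.2, and let $\Lambda=\int(\phi(x)+\phi(y))\,d\nu$. Since $\mu_1\eta_1=\mu_2\eta_2=0$, every network in $\mathcal G$ satisfies

$$
\langle\phi(x)+\phi(y)\rangle=\Lambda+\langle\Phi(x,y)\rangle. \tag{17}
$$

**Step 1: an upper bound on the cost.** Assign each cell one of the two points of $\nu$, denoted $(\hat x_i,\hat y_i)$, in the correct proportions up to $O(1/N)$. Choose $s,t\in[0,1]^N$ with disjoint supports, each with at most one entry outside $\{0,1\}$, such that

$$
\sum s_i^2=\eta_1Np^2,\qquad \sum t_j^2=\eta_2Np^2.
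$$

Let $Y^0_{ij}=\max\{p\hat x_i\hat y_j,\,s_i,\,t_j\}$.

The relative in-degree of cell $i$ is $\hat x_i+O(p)$ if $s_i=0$, and $s_i/p+O(1)$ otherwise. Out-degrees behave in the same way. Thus $\langle Y^0\rangle=p+O(p^2)$ and $Q(Y^0)=Q+O(p^3)$. By (12) and the bound $J_p\le\ell$,

$$
\mathcal J(Y^0)\le N^2p\Lambda+(\eta_1+\eta_2)d^2\ell+O(d^2).
$$

Let $Y=(1-Lp)Y^0+Lp\,z_*$, with the scalar $z_*$ chosen so that $\langle Y\rangle=p$. For a large constant $L$, we have $z_*\in[p/2,2p]$. By convexity, the cost increases by at most $O(d^2)$.

Since $Q(Y)=(1-Lp)^2Q(Y^0)$, the eigenvalues of $Q-Q(Y)$ are positive and of order $p^3$. Lemma 3.2 applies, with $R_1$ the cells of one type that have $s_i=t_i=0$. Hence $\mathcal G\neq\emptyset$. Combining Lemma 3.1 with (14) and (17), and using $N\log N=o(d^2)$, we obtain

$$
\langle\Phi\rangle+\frac D{N^2p}\le(\eta_1+\eta_2)p\ell+O(p). \tag{18}
$$

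**Step 2: ordinary cells.** Put $T=p^{-1/4}$, and let $\mathcal H$ be the set of cells with $\max(x_i,y_i)>T$. Uniformly in $N$,

$$
\Phi(x,y)\ge x\log x+y\log y-C(1+x+y). \tag{19}
$$

On $\mathcal H$ this is at least $c\ell(x+y)$. By (18),

$$
\langle(x+y)1_{\mathcal H}\rangle=O(p),\qquad|\mathcal H|=O(Np/T). \tag{20}
$$

Pass to a subsequence on which $(\nu,\Phi)$ converges, and fix $\delta>0$. For large $N$, the squared distance from any $(x,y)\in[0,T]^2$ to the two limiting points is at most $\delta+C_\delta T\Phi(x,y)$. On a fixed compact set this follows from Lemma E.2, and outside it from (19).

Since $T\langle\Phi\rangle\to0$, the degrees outside $\mathcal H$ concentrate at the two points in mean square. Their mean tends to $(1,1)$ by (20), which forces the proportions to be those of $\nu$. Subtracting their second moments from the prescribed ones gives

$$
\langle x^21_{\mathcal H}\rangle=\eta_1+o(1),\qquad
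\langle y^21_{\mathcal H}\rangle=\eta_2+o(1),\qquad
\langle xy1_{\mathcal H}\rangle=o(1). \tag{21}
$$

**Step 3: hubs.** Let $\omega(x)=x\log x-p\ell x^2$. Eqs. (18)–(21) imply

$$
\langle(\omega(x)+\omega(y))1_{\mathcal H}\rangle+\frac D{N^2p}\le o(p\ell).
$$

For $x\le T$ we have $\omega(x)\ge-1$. The function $\omega(x)/x$ is concave, vanishes at $1/p$, and is at least $\ell/5$ at $T$. Thus $\omega(x)\ge\frac\ell5x(1-px)$ on $[T,1/p]$. Using (20) again,

$$
\langle x(1-px)1_{x>T}\rangle+\langle y(1-py)1_{y>T}\rangle=o(p),
\qquad D=o(d^2\ell). \tag{22}
$$

**Step 4: the adjacency matrix.** A row of $Z$ has mean $px_i$ and entries in $[0,1]$, so

$$
\sum_j(Z_{ij}-px_i)^2\le Npx_i(1-px_i).
$$

By (22), replacing all rows with $x_i>T$ by their means makes a total squared error $o(d^2)$. The same holds for columns with $y_j>T$. These rows and columns intersect in $o(d^2)$ entries, by (20).

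On all other entries, $\pi_{ij}\le\sqrt p$. There (15) and (22) give $\sum(Z_{ij}-\pi_{ij})^2=o(d^2)$.

Write $x'=x1_{x\le T}$ and $x''=x-x'$, and similarly for $y$. Since $\|W-Z\|=o(d)$, we have shown that, in operator norm,

$$
W/d=\frac1N\big[x'y'^\top+x''\mathbf 1^\top+\mathbf 1y''^\top\big]+o(1). \tag{23}
$$

**Step 5: the limits.** Eqs. (20) and (21) give

$$
\langle x'\rangle,\langle y'\rangle\to1,\qquad
\langle x'y'\rangle\to1-\beta,\qquad
\langle y'^2\rangle\to1+v,\qquad
\langle y''^2\rangle\to\alpha_{\rm div}-v.
$$

They also show that $\langle x''\rangle$, $\langle y''\rangle$, $\langle x''y\rangle$ and $\langle xy''\rangle$ tend to zero. Apply Lemma E.1 with $P_1=(x',x'',\mathbf 1)/\sqrt N$ and $P_2=(y',\mathbf 1,y'')/\sqrt N$. Then

$$
\Gamma=\begin{pmatrix}1-\beta&0&1\\1&0&1\\0&0&0\end{pmatrix},
$$

whose only nonzero eigenvalue is $1-\beta$.

Let $A=1-g+g\beta\neq0$, and define

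$$
w=\mathbf 1+\frac gA\,y'+g\Big(1+\frac gA\Big)y''.
$$

Substitution in (23) gives $\|(I-K^\top)w-\mathbf 1\|=o(\sqrt N)$. Since $(I-K)^{-1}$ is bounded,

$$
N\langle\tilde C\rangle=\langle|w|^2\rangle+o(1)
\to\Big|1+\frac gA\Big|^2\big(1+|g|^2(\alpha_{\rm div}-v)\big)+\frac{|g|^2v}{|A|^2}.
$$

This is Eq. (7). Lemma E.1 supplies the other two limits. ∎

## Appendix F. Proofs of Propositions 6.1 and 6.2

**Proposition 6.1.** The matrix $\pi=pxy^\top$ has the same degrees as $W$, and its entries are at most $pL^2\to0$. By the minimality of $Z$ and (12),

$$
\mathcal J(Z)\le\mathcal J(\pi)\le N^2p\langle\phi(x)+\phi(y)\rangle+O(d^2).
$$

Eq. (14) gives $D=O(d^2)$, and (15) then gives $\|Z-\pi\|_F=o(d)$. By Lemma 3.1, almost every network in $\mathcal G_L$ has $W/d=xy^\top/N+o(1)$.

Apply Lemma E.1 with $\Gamma=1+\alpha_{\rm ch}$. Up to an error of norm $o(\sqrt N)$,

$$
(I-K^\top)^{-1}\mathbf 1=\mathbf 1+\frac{g\,y}{1-g-g\alpha_{\rm ch}}.
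$$

Its mean squared modulus converges to the value in Eq. (11). ∎

**Proposition 6.2.** In this proof we normalize degrees by $d_0=Np_0$. Write

$$
\begin{pmatrix}\alpha_{\rm con}&\alpha_{\rm ch}\\ \alpha_{\rm ch}&\alpha_{\rm div}\end{pmatrix}=\sum_{i=1}^3f_if_i^\top,\qquad f_i\ge0.
$$

Put $(\xi_i,\xi_i')=\sqrt N f_i$ for $i\le3$, and zero for other cells. Draw connections independently with probabilities $p_0(1+\xi_i+\xi_j')=o(1)$.

The expected mean square deviation of the relative degrees from their expectations is $O(1/d_0)$. With probability tending to one, the sampled profile therefore has $p/p_0$ and relative frequencies within $o(1)$ of the desired values.

The relative entropy of this model with respect to the Erdős–Rényi law $\mathbb P_0$ of density $p_0$ is $O(d_0\sqrt N\log N)=o(N\log N)$. By the data processing inequality, the same set of profiles has $\mathbb P_0$-probability $e^{-o(N\log N)}$. There are only polynomially many profiles, so one of them has

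$$
\mathbb P_0(\mathcal G)\ge e^{-o(N\log N)}.
$$

Conditioned on $\mathcal G$, the law $\mathbb P_0$ is uniform.

Under $\mathbb P_0$ the $x_i$ are independent, and Chernoff's bound gives $\mathbb P_0(d_0\phi(x_i)\ge t)\le2e^{-t}$. Thus $\mathbb E_0e^{d_0\phi(x_i)/2}\le3$. By Markov's inequality, almost every network in $\mathcal G$ has $\langle\phi(x)\rangle=o(\log N/d_0)$.

Put $T=\sqrt{d_0}\ge N^{\delta/2}$. It follows that

$$
\langle(x-1)^21_{x\le T}\rangle\to0,\qquad\langle x1_{x>T}\rangle=o(1/d_0).
$$

Since $\langle(x-1)y\rangle\to\alpha_{\rm ch}$ and $\langle y^2\rangle$ is bounded, eventually $\langle xy1_{x>T}\rangle\ge\alpha_{\rm ch}/2$. The Cauchy–Schwarz inequality gives $\langle xy^2\rangle/d_0\to\infty$.

If $\Psi(K)<1$, every term in the Neumann series of $(I-K)^{-1}$ is nonnegative. Therefore

$$
N\langle\tilde C\rangle\ge\frac1N\|(K^\top)^2\mathbf 1\|^2
\ge\frac{g^4}{Nd^4}\sum_{i,j}W_{ij}(d_0y_i)^2
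=(1+o(1))\,\frac{g^4\langle xy^2\rangle}{d_0}\to\infty. \qquad ∎
$$
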